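# Sparsity of Approximate Inverses That Admit Componentwise Error Bounds for the Plate Equation

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider the thirteen-point difference equations

$$Gu=b \tag{1.1}$$

for a simply supported square plate. The $m=(n-1)^2$ unknowns are indexed by $\Omega=\{1,\dots,n-1\}^2$, where $n\ge5$, and $G$ is the square of the five-point Dirichlet Laplacian with mesh width 1. A stationary linear iteration for (1.1) is determined by a real approximate inverse $C$:

$$u_{\nu+1}=Mu_\nu+Cb,\qquad M=I-CG. \tag{1.2}$$

Moduli and inequalities of vectors and matrices are understood entry by entry.

Schröder [9] gave a procedure that computes componentwise error bounds alongside an iteration. It rests on the condition

$$\rho(|M|)<1, \tag{1.3}$$

where $\rho$ is the spectral radius. He observed that the method of successive displacements generally meets this condition for the Laplace equation and violates it for the biharmonic equation. We ask what it costs to remove this limitation by a better choice of $C$. The cost is measured by the number $S(C)$ of nonzero entries of $C$. Their positions and values are unrestricted.

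Condition (1.3) holds exactly when some positive vector $v$ satisfies

$$|M|v<v. \tag{1.4}$$

We call such a vector a *weight* for $C$, and $\log(\max v/\min v)$ its *spread*. Spread 0 is the row-sum criterion. Under (1.3) the vector $(I-|M|)^{-1}\mathbf 1$ is a weight of spread at most $\log\|(I-|M|)^{-1}\|_\infty$. It is also the smallest bound that Schröder's theorem gives when $|u_1-u_0|=\mathbf 1$. Hence a weight of spread $O(\log m)$ exists whenever the estimate magnifies such a defect by at most a fixed power of $m$.

Let $S_m(L)$ be the least value of $S(C)$ among matrices having a weight of spread at most $L$. We prove that, up to absolute constant factors,

$$S_m(L)\asymp\frac{m\log^2(2+mL)}{L}\qquad(1/m\le L\le\log m), \tag{1.5}$$

and that $S_m(L)\asymp m^2$ for $0\le L\le 1/m$ (Theorems 1 and 2). Three cases are the following.

| Restriction on the weight | Order of the least $S(C)$ |
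|---|---|
| constant (row-sum criterion) | $m^2$ |
| $\max v\le2\min v$ | $m\log^2m$ |
| $\max v\le m^p\min v$, with $p\ge1$ fixed | $m\log m$ |

For the Laplace equation a diagonal $C$ suffices in the last case.

With no restriction on the weight, we show that (1.3) forces some row of $C$ to have at least $\gamma m$ nonzero entries, where $\gamma>0$ is absolute (Theorem 3). Section 4 deduces that successive displacements violate (1.3) on fine grids for every ordering of the unknowns. It also extends the lower bound in (1.5) to other boundary conditions when $L\ge m^{-1/4}$.

Condition (1.3) also governs chaotic relaxation [2] and verification methods based on an approximate inverse [7]. It is classical that sign conditions restrict difference stencils [6], and that a local operator obeying a maximum principle has order at most two [3]. The latter idea underlies our lower bounds. The additional difficulties are that the weight is unknown and that a row of $C$ may occupy a thin set reaching across the grid. Efficient approximations to inverses of elliptic operators are available in multilevel, wavelet or factored form [1, 8, 12], but these do not bound the number of entries of $C$ itself. We know of no earlier determination of the order of $S_m(L)$, and of no earlier form of Theorem 3.

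**2. Derivation of a Sparse Iteration.** The letters $K,\gamma$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. For points of the plane, $|y|$ is the Euclidean length, and $D(x,r)$ is the set of lattice points within distance $r$ of $x$. A matrix has *range* $R$ if its $(x,y)$ entry vanishes for $|x-y|>R$.

We extend each vector $f$ on $\Omega$ to $\mathbb Z^2$ so that it is odd about every line $y_i\in n\mathbb Z$. If $\Delta$ is the five-point Laplacian on $\mathbb Z^2$, then $\Delta^2f$ is the extension of $Gf$. Folding the plane onto $[0,n]^2$ along these lines does not increase distances. The symbol of $\Delta^2$ is

$$\sigma(\xi)=\bigl(4\sin^2\tfrac{\xi_1}2+4\sin^2\tfrac{\xi_2}2\bigr)^2,\qquad \xi\in[-\pi,\pi]^2.$$

It satisfies $\sigma\ge\gamma|\xi|^4$ and $|\partial^\alpha\sigma|\le K_\alpha|\xi|^{4-|\alpha|}$ for every $\alpha$.

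We need interior regularity estimates of a familiar kind (compare [10]), and prove them in the form required. For $f:\mathbb Z^2\to\mathbb R$, $r\ge2$, and a smooth function $\Psi$ supported in the disc of radius 2 about 0, put

$$[f,\Psi](\xi)=\sum_y f(y)\Psi(y/r)e^{i\xi\cdot y},\qquad \tau=1+r|\xi|.$$

A family of pairs $(f,r)$ has *growth* $q$ if, for each $\Psi$, the quantity $\tau^{-q}|[f,\Psi](\xi)|$ is bounded over the family and over $\xi\in[-\pi,\pi]^2$.

**Lemma 1.** *Suppose that a family $(f,r)$ has some finite growth, that $\sum_{D(0,3r)}|f|=O(r^4)$, and that $(r^4\Delta^2f,r)$ has growth $q$. Then $(f,r)$ has growth $q-4$.*

**Proof.** Constants here may depend on $\Psi$, $q$ and the family. Only $r|\xi|\ge1$ needs attention. Taylor's formula gives

$$\Delta^2\bigl(\Psi(y/r)e^{i\xi\cdot y}\bigr)=e^{i\xi\cdot y}\sum_{|\alpha|<N}\frac{(-i\partial)^\alpha\sigma(\xi)}{\alpha!\,r^{|\alpha|}}(\partial^\alpha\Psi)(y/r)+O(r^{-N}),$$

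and all terms vanish outside $D(0,3r)$. Multiply by $f$, sum, and divide by $\sigma(\xi)$. Since $\Delta^2$ is symmetric,

$$|[f,\Psi]|\le K\Bigl(\tau^{-4}|[r^4\Delta^2f,\Psi]|+\tau^{-1}\sum_{0<|\alpha|<N}|[f,\partial^\alpha\Psi]|+r^{8-N}\Bigr).$$

As $1\le\tau\le5r$, the last term is $O(\tau^{q-4})$ for a sufficiently large fixed $N$. Thus growth $q'$ implies growth $\max(q-4,q'-1)$. Repeating this step proves the lemma. ∎

Take $\Psi=1$ on the disc of radius $3/2$. By Parseval's identity,

$$\text{growth }-2\quad\text{implies}\quad\sum_{D(0,r)}f^2=O\Bigl(\int\tau^{-4}d\xi\Bigr)=O(r^{-2}). \tag{2.1}$$

**Lemma 2.** *Let $f:\mathbb Z^2\to\mathbb R$, $x\in\mathbb Z^2$ and $r\ge2$.*

*(a) We have*

$$r\Bigl(\sum_{D(x,r)}f^2\Bigr)^{1/2}\le K\sum_{y\in D(x,3r)}\bigl(|f(y)|+r^2|y-x|^2|\Delta^2f(y)|\bigr).$$

*(b) If $\Delta^2f=0$ on $D(x,2r)$, the second central differences of $f$ in the coordinate directions are bounded on $D(x,r)$ by $Kr^{-2}\max_{D(x,3r)}|f|$.*

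**Proof.** Let $x=0$. For (a), consider the family of all pairs for which the sum on the right is 1. It has growth 0. In $[r^4\Delta^2f,\Psi]$ write

$$e^{i\xi\cdot y}=1+i\xi\cdot y+O(|\xi|^2|y|^2).$$

The remainder contributes $O(\tau^2)$. In the other term, transfer $\Delta^2$ to $\Psi(y/r)(1+i\xi\cdot y)$, whose fourth derivatives are $O(r^{-4}\tau)$. This term contributes $O(\tau)$. Lemma 1 with $q=2$ and (2.1) give (a).

For (b), normalize the maximum to $r^{-2}$. Lemma 1 applies with $q=-1$, so the family has growth $-5$. Fourier inversion bounds the second differences by $K\int|\xi|^2\tau^{-5}d\xi\le Kr^{-4}$. ∎

We now sort the grid points by level, as is done for hierarchical bases [11]. Let $\Omega_j=\Omega\cap(2^j\mathbb Z)^2$, so that $|\Omega_j|\le4^{-j}m$. Divide each side of $[0,n]^2$ at the multiples of $2^j$. Let $\Pi_j$ be the $m\times m$ matrix of bilinear interpolation on the resulting mesh, with zero boundary values. It is nonnegative, its row sums are at most 1, and only its columns in $\Omega_j$ can be nonzero. Also $\Pi_0=I$.

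Fix $A\ge2$, $j\ge1$ and $x\in\Omega$, and put $r=A2^j$. If $Gf$ vanishes on $\Omega\cap D(x,2r)$, then $\Delta^2f$ vanishes on all of $D(x,2r)$. Lemma 2(b) and the error bound for linear interpolation give

$$|f_x-(\Pi_jf)_x|\le\vartheta\|f\|_\infty,\qquad\vartheta=K_1A^{-2},$$

with an absolute constant $K_1$. By the Hahn–Banach theorem, the functional $f\mapsto f_x-(\Pi_jf)_x$ extends from the space of these $f$ to all vectors with norm at most $\vartheta$. The extension differs from row $x$ of $I-\Pi_j$ by a combination of the rows of $G$ indexed by $\Omega\cap D(x,2r)$.

Doing this for each $x$, we obtain matrices $C_j,E_j$ of range $3A2^j$ with

$$I=\Pi_j+C_jG+E_j,\qquad\|E_j\|_\infty\le\vartheta. \tag{2.2}$$

For $j=0$ take $C_0=E_0=0$. Multiply the remainder $E_j$ by identity (2.2) for $j-1$, and continue downwards. With empty products equal to $I$, the result is

$$I-F_jG=\sum_{i=0}^jE_j\cdots E_{i+1}\Pi_i,\qquad F_j=\sum_{i=0}^jE_j\cdots E_{i+1}C_i. \tag{2.3}$$

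The ranges form a geometric series, so $F_j$ has range $6A2^j$.

*An Iteration with Prescribed Spread.* Given $1/m\le L\le\log m$, put

$$J=\lceil\log_4(2+mL)\rceil,\qquad\lambda=L/J.$$

Let $A\ge2$ be the least number for which $\vartheta e^\lambda\le1-e^{-\lambda/2}$. Let $\ell(x)$ be the largest $j\le J$ with $x\in\Omega_j$. Take row $x$ of $C$ from $F_{\ell(x)+1}$ if $\ell(x)<J$, and from $G^{-1}$ if $\ell(x)=J$. Set $v_x=e^{-\lambda\ell(x)}$.

**Theorem 1.** *For $1/m\le L\le\log m$, this vector $v$ has spread at most $L$, and*

$$|M|v\le e^{-\lambda/2}v,\qquad S(C)\le K\,\frac{m\log^2(2+mL)}L.$$

*For $L=\log m$ we have $S(C)\le Km\log m$, $\rho(|M|)\le2^{-1/2}$ and $\|(I-|M|)^{-1}\|_\infty\le4m$.*

**Proof.** The spread is at most $\lambda J=L$. If $\ell(x)=J$, row $x$ of $M$ vanishes. Let $\ell(x)=j-1<J$. Since $\Pi_iv\le e^{-\lambda i}\mathbf 1$, formula (2.3) yields

$$(|M|v)_x\le\sum_{i=0}^j\vartheta^{j-i}e^{-\lambda i}\le\frac{e^{-\lambda j}}{1-\vartheta e^\lambda}\le e^{-\lambda/2}v_x.$$

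Considering $L\le1$ and $L\ge1$ separately shows that $\lambda\le\log4$. Hence $A^2\le K/\lambda$, and

$$S(C)\le\sum_{j=1}^J4^{1-j}m\cdot KA^24^j+4^{-J}m^2\le\frac{KmJ^2}L+\frac mL.$$

For $L=\log m$ and $m\ge16$ we have $J\le\log_2m$, so $\lambda\ge\log2$. The last assertions follow from $|M|v\le2^{-1/2}v$ and $\max v\le m\min v$. ∎

**3. Theoretical Investigation of Arbitrary Iterations.** Call a vector $c$ *dominant at $x$* for a positive vector $v$ if $a=Gc$ satisfies

$$a_xv_x>\sum_{y\ne x}|a_y|v_y. \tag{3.1}$$

If $v$ is a weight for $C$, then row $x$ of $C$ is dominant at $x$, by (1.4) and the symmetry of $G$. In particular no row vanishes, and $S(C)\ge m$.

Suppose that $w>0$ and that $x$ minimizes $v_y/w_y$. Then (3.1) remains true with $w$ in place of $v$. Consequently

$$\sum_ya_yw_y\phi_y>\sum_y|a_y|w_y(1-\phi_y)\qquad\text{if }0\le\phi\le1,\ \phi_x=1. \tag{3.2}$$

This lets us replace the unknown weight by a smooth function at a point of contact. Put $\psi(t)=\sqrt{1+t^2}-1$.

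**Lemma 3.** *There is an absolute constant $\gamma_1\in(0,1]$ with the following property. Let $r\ge2$ and $z\in\Omega$. Suppose that $x$ minimizes $\log v_y+\psi(|y-z|/r)$ over $y\in\Omega$, and has distance more than $12r$ from the boundary of the square. Then every vector $c$ dominant at $x$ for $v$ has at least $\gamma_1r^2$ nonzero entries.*

**Proof.** Put

$$w(y)=\exp\bigl(\psi(|x-z|/r)-\psi(|y-z|/r)\bigr).$$

Then $x$ minimizes $v/w$, and $w(x)=1$. The derivatives of $\log w$ of order $j=1,\dots,4$ are $O(r^{-j})$. In particular, $w$ varies by a bounded factor over distances $O(r)$. Let $s$ be the number of nonzero entries of $c$, and set

$$N=\sum_\Omega|c_y|w_y,\qquad\Sigma=\sum_\Omega|a_y|w_y\min(1,|y-x|^2/r^2).$$

Use (3.2) with the $C^4$ function $\phi(y)=(1-|y-x|^2/r^2)_+^5$. The vector $G(w\phi)$ is supported in $D(x,2r)$ and is $O(r^{-4})$ there. Therefore

$$\Sigma<c\cdot G(w\phi)\le Kr^{-4}N. \tag{3.3}$$

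Cover $\Omega$ by $D(x,4r)$ and the discs $D(y',r)$, where $y'$ runs through a maximal $r$-separated subset of $\Omega\setminus D(x,4r)$. On the part of each disc lying in $\Omega$, bound $\sum|c|$ by $\sqrt s\,(\sum c^2)^{1/2}$, and apply Lemma 2(a).

The disc $D(x,12r)$ lies in $\Omega$. Each $D(y',3r)$ folds into the square at most four-to-one. Its image stays within $3r$ of $y'$, and hence farther than $r$ from $x$. These enlarged discs have bounded overlap. Multiplying each estimate by $w$ at the center and adding, we find with (3.3) that

$$N\le K\frac{\sqrt s}r\,(N+r^4\Sigma)\le K\frac{\sqrt s}r\,N.$$

Since $N>0$, the lemma follows. ∎

**Theorem 2.** *Let $C$ have a weight of spread at most $L$, and put $H=\log(2+mL)$. If $L\le1/m$, then $S(C)\ge\gamma m^2$. If $L\ge1/m$, then*

$$S(C)\ge\gamma\,\frac{mH^3}{L(H+L)}. \tag{3.4}$$

**Proof.** Write $S=S(C)$ and normalize the weight so that $0\le\log v\le L$. Let $T$ be a large absolute constant.

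**Case I.** Let $T/m\le L\le\log^2m$. Then $m$ is large. We may assume $S\le mH^2/L$, since otherwise (3.4) holds. Let $r$ run through the powers of 2 between

$$r_0=\Bigl(\frac{288S}{\gamma_1m}\Bigr)^{1/2}\qquad\text{and}\qquad r_1=\frac n{100(1+L)},$$

and let $J$ be their number. We have $r_0\ge2$ and $1+L\le2H^2$. Thus

$$(r_1/r_0)^2\ge\gamma mL/H^6\ge(mL)^{1/2}$$

for large $T$, and so $J\ge\gamma H$.

Let $\Omega'$ consist of the points at distance at least $n/3$ from the boundary. It has at least $m/16$ elements. For $z\in\Omega'$ form the infimal convolution

$$U_r(z)=\min_{y\in\Omega}\bigl(\log v_y+\psi(|y-z|/r)\bigr)\in[0,L].$$

Choose a minimizer $x_r(z)$, and let $d_r(z)$ be its distance from $z$. Since $\psi(t)\ge t-1$, we have $d_r(z)\le r(1+L)\le n/100$. The minimizer is therefore farther than $n/4>12r$ from the boundary. By Lemma 3 its row has at least $\gamma_1r^2$ nonzero entries.

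Convexity gives $\psi(t/2)\le\psi(t)/2$. Using $x_r(z)$ as a competitor at scale $2r$, we get

$$U_{2r}(z)\le U_r(z)-\tfrac12\psi(d_r(z)/r).$$

Summation over $r$ gives

$$\sum_r\psi(d_r(z)/r)\le2L. \tag{3.5}$$

Let $k_r\ge1$ be the number of rows with at least $\gamma_1r^2$ nonzero entries. Summing a geometric series for each row yields

$$\sum_rk_rr^2\le\frac{4S}{3\gamma_1}. \tag{3.6}$$

Since $k_r\le S/(\gamma_1r^2)$ and $r\ge r_0$, the number $h_r=(m/(288k_r))^{1/2}$ is at least 1. At most $9h_r^2k_r=m/32$ lattice points lie within $h_r$ of the indices of these rows. Hence $d_r(z)\ge h_r$ for at least half of $\Omega'$. Averaging (3.5) over $z$, we obtain

$$\sum_r\psi(h_r/r)\le4L.$$

At least $J/2$ of the scales therefore satisfy $\psi(h_r/r)\le8L/J$. Because $t^2=2\psi(t)+\psi(t)^2$, at these scales

$$\frac m{288k_rr^2}\le\frac{64L(J+L)}{J^2}.$$

Now (3.6) gives $S\ge\gamma mJ^3/(L(J+L))$. This expression increases with $J$, and $J\ge\gamma H$, so (3.4) follows.

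**Case II.** Let $L$ lie outside that interval. If $L>\log^2m$, then $H\le K\sqrt L$, and (3.4) follows from $S\ge m$.

If $L<T/m$ and $m\ge T$, Case I with $T/m$ in place of $L$ gives $S\ge\gamma m^2$. For $m<T$ this follows from $S\ge m$. This bound also implies (3.4) for $1/m\le L<T/m$. ∎

**Corollary.** *Relation (1.5) holds, and $S_m(L)\asymp m^2$ for $0\le L\le1/m$. For $p\ge1$,*

$$\gamma p^{-2}\,m\log m\le S_m(p\log m)\le Km\log m.$$

**Proof.** In the range of (1.5) we have $L\le H$. For $L=p\log m$ we have $H\ge\log m$. Apply Theorems 1 and 2, and take $C=G^{-1}$ for the upper bound when $L\le1/m$. ∎

For an unrestricted weight the contact points may lie next to the boundary, where Lemma 3 does not apply. The next proof treats edges and corners directly.

**Theorem 3.** *There is an absolute constant $\gamma_2>0$ such that every $C$ with $\rho(|I-CG|)<1$ has a row $c$ in which at least $\gamma_2m$ entries satisfy*

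$$|c_y|\ge\gamma_2m^{-2}\|c\|_\infty>0.$$

**Proof.** Otherwise there is a sequence of counterexamples with constants $\varepsilon\to0$ in place of $\gamma_2$. The largest entry of a row always qualifies, so $n\to\infty$. We shall pass to a limit in one suitably chosen row.

Put

$$\theta_y=\pi y/n,\qquad t_y=(\cos\theta_{y,1},\cos\theta_{y,2}),\qquad w_y=\sin\theta_{y,1}\sin\theta_{y,2}.$$

Take a weight $v$, let $x$ minimize $v/w$, and let $c$ be row $x$ of $C$. Rescale $a$ to $a=(n/\pi)^4Gc$, which preserves (3.2). For smooth functions $P$ on $\mathbb R^2$ define

$$\Gamma_n(P)=\sum_\Omega c_yw_yP(t_y),\qquad\Lambda_n(P)=\sum_\Omega a_yw_yP(t_y).$$

Norms of $P$ refer to $[-1,1]^2$. Inequality (3.2) gives

$$\Lambda_n(1)>0,\qquad\Lambda_n\bigl(1-\tfrac18|t-t_x|^2\bigr)>\tfrac18\sum_\Omega|a_y|w_y|t_y-t_x|^2. \tag{3.7}$$

For a pair $k$ of positive integers, let $P_k$ be the product of Chebyshev polynomials of the second kind of degrees $k_1-1$ and $k_2-1$. Then

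$$w_yP_k(t_y)=\sin k_1\theta_{y,1}\,\sin k_2\theta_{y,2}.$$

For $k\in\Omega$ these vectors are the eigenvectors of $G$, so

$$\Lambda_n(P_k)=\mu_k\Gamma_n(P_k),\qquad\mu_k=(n/\pi)^4\sigma(\pi k/n)\asymp|k|^4. \tag{3.8}$$

In particular $\Gamma_n(1)>0$. Multiply $c$ by a positive number so that

$$\max_{k_1,k_2\le3}|\Gamma_n(P_k)|=1. \tag{3.9}$$

Then $\Lambda_n$ is uniformly bounded on the space of quadratic polynomials. From (3.7) and Taylor expansion about $t_x$ we obtain

$$\sum_\Omega|a_y|w_y|t_y-t_x|^2\le K,\qquad|\Lambda_n(P)|\le K\|P\|_{C^2}. \tag{3.10}$$

Markov's inequality gives $\|P_k\|_{C^2}\le K|k|^6$. Hence $|\Gamma_n(P_k)|\le K|k|^2$ for $k\in\Omega$. This extends to all $k$, since on the grid every other sine product vanishes or agrees up to sign with one of smaller index. Expansion in sines now shows that

$$\|c\|_\infty\le Kn^2,\qquad\Bigl|\sum_\Omega c_yF(\theta_y)\Bigr|\le K\|F\|_{C^5} \tag{3.11}$$

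for every smooth $F$ that is odd and $2\pi$-periodic in each variable.

Next we show that the mass of $c$ away from $x$ tends to zero. Fix $0<\delta<1/6$ and put $r=\delta n$. Constants in this step may depend on $\delta$. Consider the family $(c(z+\cdot),r)$, where $z\in\Omega$ and $|z-x|\ge3r$. Folding gives

$$[c(z+\cdot),\Psi]=\sum_\Omega c_yF(\theta_y),\qquad[r^4\Delta^2c(z+\cdot),\Psi]=(\pi\delta)^4\sum_\Omega a_yF(\theta_y).$$

Here $F$ is the signed sum of all reflections of $\Psi((y-z)/r)e^{i\xi\cdot(y-z)}$, written in the variable $\theta=\pi y/n$. It is odd and periodic, with $\|F\|_{C^j}=O(\tau^j)$. For $y\in\Omega$ it vanishes unless $|y-z|\le2r$. In that case $|y-x|\ge r$, so $|t_y-t_x|$ is bounded below.

By (3.11) the family has growth 5, and its sums of moduli over $D(0,3r)$ are $O(r^4)$. Integrating $\partial_1\partial_2F$ from the nearest corner of the square gives $|F(\theta_y)|=O(w_y\tau^2)$. Thus (3.10) shows that $r^4\Delta^2c(z+\cdot)$ has growth 2. Lemma 1, (2.1) and a covering by boundedly many discs yield

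$$\sum_{y\in\Omega,\ |y-x|\ge3\delta n}c_y^2\le Kn^{-2}.$$

By assumption fewer than $\varepsilon m$ entries of $c$ reach $\varepsilon m^{-2}\|c\|_\infty$ in modulus. Apply Cauchy's inequality to these entries and (3.11) to the others. We find

$$\sum_{y\in\Omega,\ |y-x|\ge3\delta n}|c_y|\le K(\sqrt\varepsilon+\varepsilon)\longrightarrow0. \tag{3.12}$$

By (3.11) we can pass to a subsequence along which $t_x\to t^0$ and $\Gamma_n$ converges to a distribution $\Gamma$. By (3.9) and (3.12), $\Gamma$ is nonzero and supported at $t^0$. It is therefore a finite combination of derivatives at $t^0$, of some exact order $j\ge0$.

The operator

$$\mathcal D=\sum_{i=1}^2\bigl(-(1-t_i^2)\partial_i^2+3t_i\partial_i+1\bigr)$$

satisfies $\mathcal DP_k=|k|^2P_k$, and $\mu_k\to|k|^4$ for fixed $k$. By (3.8), $\Lambda_n(P)$ tends to $\Lambda(P)=\Gamma(\mathcal D^2P)$ for every polynomial $P$. By (3.10) and the density of polynomials, the distribution $\Lambda$ has order at most 2. We show that this is impossible.

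**Case I.** Suppose $t^0$ is not a corner of $[-1,1]^2$. The second-order symbol of $\mathcal D$ at $t^0$ is then a nonzero polynomial. The leading symbol of $\Lambda$ is its square times the leading symbol of $\Gamma$. So $\Lambda$ has order $j+4$, a contradiction.

**Case II.** Suppose $t^0$ is a corner. By symmetry take $t^0=(1,1)$, and put $s_i=1-t_i$. The $i$th summand of $\mathcal D$ sends $s_i^l$ to

$$-l(2l+1)s_i^{l-1}+(l+1)^2s_i^l.$$

The degree-lowering part $\mathcal D_0$ of $\mathcal D$ maps the homogeneous polynomials in $s$ of degree $l+1$ onto those of degree $l$. This follows by induction on the exponent of $s_2$.

Choose a homogeneous $Q$ of degree $j$ with $\Gamma(Q)\ne0$, and a homogeneous $P$ of degree $j+2$ with $\mathcal D_0^2P=Q$. Since $\Gamma$ annihilates terms of degree above $j$, we have $\Lambda(P)=\Gamma(Q)\ne0$. Hence $j=0$, and $\Gamma$ is evaluation at $t^0$ multiplied by some $\beta\ne0$. Direct calculation gives

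$$\Lambda(1)=4\beta,\qquad\Lambda\bigl(1-\tfrac18|s|^2\bigr)=\bigl(4-\tfrac{60}8\bigr)\beta=-\tfrac72\beta.$$

Both numbers are nonnegative by (3.7). This contradiction completes the proof. ∎

**4. Applications to Examples.** Theorem 3 restricts the decay of the entries of $C$ as well as their number. It therefore applies to implicit methods, for which $C$ is not sparse.

**Example 1.** Let $C=P^{-1}$, where $P$ has range $R\ge1$ and spectral condition number $\chi$. We claim that (1.3) implies

$$R\chi\ge\gamma n/\log n. \tag{4.1}$$

We may assume that $n$ is large, $\chi\le n$ and $\|P\|_2=1$. Each row of $P^{-1}$ has Euclidean norm at least 1. By Theorem 3, some entry $(x,y)$ with $|x-y|\ge\gamma n$ has modulus at least $\gamma m^{-5/2}$.

We compare this with the decay argument of Demko, Moss and Smith [4]. A scaled Chebyshev polynomial $q$ of degree $k$ satisfies $q(0)=1$ and $|q|\le2e^{-2k/\chi}$ on $[\chi^{-2},1]$. The matrix $P^{-1}-q(P^TP)P^{-1}$ is a polynomial in $P^TP$ of degree less than $k$, multiplied by $P^T$. Hence entries of $P^{-1}$ with $|x-y|\ge2kR$ have modulus at most $2\chi e^{-2k/\chi}$. Taking $k=\lfloor\gamma n/(2R)\rfloor$ gives $k\le K\chi\log n$, which proves (4.1).

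Now order the unknowns in any way, and write $G=G_0-G_1-G_1^T$ with $G_0$ diagonal and $G_1$ strictly lower triangular. Successive overrelaxation with $0<\omega<2$ has $\omega P=G_0-\omega G_1$, of range 2.

The diagonal entries of $G$ lie between 18 and 20, and the other moduli in a row sum to at most 44. Thus $\|\omega P\|_2\le108$. The symmetric part of $\omega P$ is $(1-\omega/2)G_0+\omega G/2$, whose eigenvalues are at least $9(2-\omega)$. So $\chi\le12/(2-\omega)$, and (4.1) gives

$$\rho(|M|)\ge1\qquad\text{whenever}\qquad2-\omega\ge K\frac{\log n}n.$$

The case $\omega=1$ shows that no reordering repairs the failure observed in [9] on fine grids.

**Example 2.** Let $G'$ agree with $G$ in every entry $(x,y)$, except possibly those for which both points lie within $n/8$ of the boundary. The usual thirteen-point matrices for a clamped plate are of this kind. We claim that (3.4) holds for $M=I-CG'$, provided $L\ge m^{-1/4}$.

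As before, only large $m$ and $L\le\log^2m$ need attention. Let $x$ have distance at least $n/4$ from the boundary, and let its row $c$ have $s\le n/100$ nonzero entries. Then $c$ vanishes on one of the frames

$$4i\le\|y-x\|_\infty\le4i+3\qquad(i=1,\dots,s+1).$$

Let $c'$ be the part of $c$ inside that frame. The vector $Gc'$ agrees with row $x$ of $CG'$ for $\|y-x\|_\infty\le4i+1$ and vanishes elsewhere. So $c'$ satisfies (3.1).

The conclusion of Lemma 3 therefore holds for the rows used in Theorem 2, as long as $r\le\sqrt n/10$. Repeat Case I of that proof with $r_1=\sqrt n/10$. Now

$$(r_1/r_0)^2\ge\gamma nL/H^2\ge m^{1/5},$$

so again $J\ge\gamma H$, and the rest is unchanged.

**General Remarks on the Scope of the Results.** The iteration of Theorem 1 with $L=\log m$ gives error bounds at once. If $|u_{\nu+1}-u_\nu|\le\alpha v$, then $4\alpha v$ satisfies the hypothesis of [9, Theorem 1], so $|G^{-1}b-u_\nu|\le4\alpha v$. Each step, including this test, takes $O(m\log m)$ operations once $C$ is known. We have not estimated the cost of constructing $C$.

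The lower bounds count the entries of $C$ in the grid basis, as stored by explicit approximate inverse methods such as [5]. They are not lower bounds on arithmetic work, since fast transforms or multigrid cycles can apply a dense $C$ cheaply.

Finally, (3.4) weakens when the spread exceeds every fixed multiple of $\log m$. Theorem 3 still forces a dense row in that range. Whether (1.3) alone forces $S(C)\ge\gamma m\log m$ remains open.
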